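# Serial Dictatorship in Line-up Elections: Distortion Exactly 37/11, and How to Beat It

Claude

*Autonomous unpublished manuscript*

## Abstract

In a metric line-up election, distinct candidates are assigned to positions. Each voter pays her distance to every chosen candidate, plus the distance from that candidate to its position. We study mechanisms that know only how each position ranks the candidates. Jerrett, Han, and Anshelevich proved that serial dictatorship has distortion at most 5 in this setting, and that no deterministic mechanism beats 3.

We show that the distortion of serial dictatorship is exactly $37/11\approx 3.364$. No deterministic online mechanism does better, and neither does any deterministic group-strategyproof mechanism. Outside these classes the bound can be beaten. The deterministic immediate acceptance mechanism has distortion at most $10/3$. Random serial dictatorship has distortion exactly 3, which is optimal among randomized mechanisms in the worst case over election sizes. The optimum for unrestricted deterministic mechanisms remains open, between 3 and $10/3$.

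## 1 Introduction

In the spatial view of elections, voters and candidates are points of a metric space, and distance measures disagreement. A mechanism usually sees rankings rather than distances. Its *distortion* is the worst-case ratio between the cost of its outcome and the cost of the best outcome [4].

A *line-up election* fills several positions from one pool of candidates [6]. Jerrett, Han, and Anshelevich [12] introduced a metric version in which the positions are also points of the space. Assigning candidate $c$ to position $p$ costs voter $v$ the amount $d(v,c)+d(c,p)$, so a good line-up must both represent the voters and suit the jobs.

They found that constant distortion is possible without consulting the voters. It is enough to know the *position preferences*, meaning the order of the candidates by distance from each position. Their mechanism is serial dictatorship: positions are served one at a time, and each takes its favorite remaining candidate. This mechanism is strategyproof, and it can fill each vacancy as it arises. They bounded its distortion by 5 and gave a lower bound of 3 for all deterministic mechanisms. They asked whether better mechanisms exist and whether randomization helps.

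We determine how far the bound of 5 can be improved by a sharper analysis, by another deterministic online or group-strategyproof mechanism, and by randomization.

### 1.1 Our Contributions

All of our results concern mechanisms that know only position preferences. Table 1 collects them. There are $m$ candidates and $\ell\le m$ positions.

| Mechanisms | From [12] | This paper |
|---|---|---|
| Serial dictatorship | 5 (3) | 37/11 (37/11) |
| Deterministic, online | 5 (3) | 37/11 (37/11) |
| Deterministic, group-strategyproof | 5 (3) | 37/11 (37/11) |
| Deterministic, strategyproof and Pareto optimal | 5 (3) | 37/11 (37/11) |
| All deterministic | 5 (3) | 10/3 (3) |
| All randomized | 5 | 3 (3) |
| Deterministic, group-strategyproof, $m=\ell\ge2$ | $3-\frac1{2^{m-2}}$ | $3-\frac4{2m-1}$ $\left(3-\frac4{2m-1}\right)$ |

*Table 1: Upper bounds on the best distortion in each class, with lower bounds in parentheses. All rows but the last take the worst case over $m$ and $\ell$.*

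In Section 3 we find the distortion of serial dictatorship for every $m$ and $\ell$. When $m>\ell$, it is 3 for up to three positions and $37/11$ for four or more.

Sections 4 and 5 contain the main lower bounds. Every deterministic online mechanism has distortion at least $37/11$, already with four positions and sixteen candidates. For every $m$ and $\ell$, serial dictatorship is optimal among deterministic group-strategyproof mechanisms. Using a theorem of Charikar et al. [9], we also obtain the bound $37/11$ for deterministic mechanisms that are strategyproof and Pareto optimal.

We then show that the restrictions in these lower bounds matter. Section 6 gives a deterministic mechanism with distortion at most $10/3$. Thus requiring a deterministic mechanism to be online, or to be group-strategyproof, strictly increases the best achievable distortion. Section 7 shows that serving the positions in random order gives distortion 3, and that no randomized mechanism has a smaller worst-case bound.

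### 1.2 Related Work

Metric distortion was introduced for single-winner elections by Anshelevich et al. [4], and the optimal deterministic distortion there is 3 [11]. Line-up elections are due to Boehmer et al. [6]. The closest work to ours is [12], whose bounds are, to our knowledge, the best previous ones for position preferences.

Removing the voters from the objective gives ordinal metric matching. With $N$ agents and $N$ items, serial dictatorship has distortion $2^N-1$ [7, 13]. Random serial dictatorship has distortion at most $N$ [7] and at least $\Omega(N/\sqrt{\log N})$ [9], in contrast with our bound of 3. Our tight example consists of the first four steps of the doubling instance from [7, 13], with one voter added.

Anari, Charikar, and Ramakrishnan [3] extended the lower bound $2^N-1$ to mechanisms that imitate serial dictatorship on suitable profiles. Charikar et al. [9] extended it to all deterministic strategyproof Pareto optimal mechanisms. Our group-strategyproofness argument is of the same kind as that of [3] and the bound for non-bossy mechanisms in [8]. It uses a standard monotonicity property [14].

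Our analysis of random order borrows two ideas. Lemma 7.1 is a form of the insertion argument of Bhalgat, Chakrabarty, and Khanna [5]. Integrating a combinatorial inequality over distance thresholds is familiar from randomized voting [10].

## 2 Model and Preliminaries

An $(m,\ell)$-line-up election has voters $\mathcal V$, a set $\mathcal C$ of $m$ candidates, and a set $\mathcal P$ of $\ell\le m$ positions, all located in a metric space with distance $d$. A *matching* is an injective map $M:\mathcal P\to\mathcal C$. Its costs are

$$\operatorname{cost}_v(M)=\sum_{p\in\mathcal P}\big[d(v,M(p))+d(M(p),p)\big],\qquad \operatorname{cost}(M)=\sum_{v\in\mathcal V}\operatorname{cost}_v(M).$$

Each position $p$ has a strict ranking $\succ_p$ that is *consistent* with $d$: if $c\succ_p c'$, then $d(p,c)\le d(p,c')$. A mechanism sees only these rankings.

**Definition 2.1.** The *distortion* of a mechanism on $(m,\ell)$-line-up elections is the least $\rho$ such that its output $M$ satisfies $\mathbb E[\operatorname{cost}(M)]\le\rho\operatorname{cost}(M^*)$ in every such election and for every matching $M^*$. When no size is specified, we take the supremum over $m$ and $\ell$.

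Our examples use ties and shared locations, but neither is essential. For distinct participants, define $d'(p,c)=1+\operatorname{rank}_p(c)/m$ on position–candidate pairs and $d'=1$ on all other pairs. These values lie in $[1,2]$, so $d'$ is a metric. Then $d+\eta d'$ induces the given rankings strictly, and its costs converge to those of $d$ as $\eta\to0$.

A matching is *Pareto optimal* if no other matching is at least as good for every position. These are exactly the outcomes of serial dictatorship under some order [1].

A deterministic mechanism is *strategyproof* if no position can obtain a candidate it prefers by misreporting. It is *group-strategyproof* if no coalition of positions can misreport so that all members do at least as well and one does better. A mechanism is *online* if the positions arrive in a given order and each is assigned irrevocably before later rankings are revealed. Serial dictatorship in the order of arrival has all three properties.

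In every upper bound we fix one voter $v$ and one matching $M^*$, write

$$a(c)=d(v,c),$$

and compare $\operatorname{cost}_v(M)$ with $\operatorname{cost}_v(M^*)$. Summing over voters gives the result. Every lower bound uses a single voter. Hence our deterministic results also hold when the objective is the maximum voter cost.

## 3 Filling Positions in a Fixed Order

Let $M$ be the outcome of serial dictatorship under any order. We first split the comparison with $M^*$ into independent pieces.

A *chain* of length $k$ is a sequence $c_0,p_0,c_1,\dots,p_{k-1},c_k$ with distinct positions such that, for $0\le i<k$,

$$M^*(p_i)=c_i,\qquad M(p_i)=c_{i+1},\qquad d(p_i,c_{i+1})\le d(p_i,c_0).$$

It is *closed* if $c_k=c_0$, and *open* if $M$ leaves $c_0$ unassigned.

**Lemma 3.1.** *The positions can be partitioned into open and closed chains.*

*Proof.* Draw an arc from $M^*(p)$ to $M(p)$ for each position $p$. All in-degrees and out-degrees are at most one, so the arcs form disjoint paths and cycles, including loops. On a maximal path, the first candidate $c_0$ is unassigned in $M$. On a cycle, let $c_0$ be the candidate assigned last. In either case $c_0$ was available to every $p_i$ at its turn. ∎

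For a chain, put

$$a_i=a(c_i),\qquad x_i=d(p_i,c_i),\qquad y_i=d(p_i,c_{i+1}),\qquad D_i=d(c_0,c_i).$$

Its contributions to $\operatorname{cost}_v(M)$ and $\operatorname{cost}_v(M^*)$ are

$$\mathrm{ALG}=\sum_{i=0}^{k-1}(a_{i+1}+y_i),\qquad \mathrm{OPT}=\sum_{i=0}^{k-1}(a_i+x_i).$$

The triangle inequality and $y_i\le d(p_i,c_0)$ give

$$y_i\le x_i+a_i+\min\{a_0,a_{i+1}\},\tag{1}$$

$$a_{i+1}\le a_i+x_i+y_i,\tag{2}$$

$$y_i\le x_i+D_i,\qquad D_{i+1}\le 2(x_i+D_i),\qquad D_i\le a_0+a_i.\tag{3}$$

Since $D_0=0$, we also have

$$y_0\le x_0,\qquad D_1\le 2x_0,\qquad a_0\le a_1+2x_0.\tag{4}$$

We start with closed chains, which are the only kind when $m=\ell$.

**Lemma 3.2.** *A closed chain of length 1 has $\mathrm{ALG}=\mathrm{OPT}$. A closed chain of length $k\ge2$ has $\mathrm{ALG}\le\big(3-\frac4{2k-1}\big)\mathrm{OPT}$.*

*Proof.* The first claim is immediate. For $k=2$, inequalities (3) and (4) give $\mathrm{ALG}\le\mathrm{OPT}+D_1$ and

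$$D_1\le\tfrac23(a_0+a_1)+\tfrac13(2x_0)\le\tfrac23\mathrm{OPT}.$$

For $k\ge3$, let $\delta=4/(2k-1)<1$. Convex combinations of (1), (3), and (4) give

$$
\begin{aligned}
y_1&\le x_1+(1-\delta)(a_1+a_2)+\tfrac{3\delta}4(a_1+a_0)+\tfrac\delta4(2x_0),\\
y_i&\le x_i+a_i+(1-\delta)a_{i+1}+\delta a_0\qquad(2\le i<k).
\end{aligned}
$$

Using $y_0\le x_0$, $a_k=a_0$, and $k\delta=2+\delta/2$, we obtain

$$\mathrm{ALG}\le\big(4-\tfrac{7\delta}4\big)a_0+\big(2-\tfrac\delta4\big)a_1+\big(1+\tfrac\delta2\big)x_0+(3-\delta)\sum_{i=2}^{k-1}a_i+\sum_{i=1}^{k-1}x_i.$$

Add $(1-\frac{3\delta}4)(a_1+2x_0-a_0)$, which is nonnegative by (4). The coefficients of $a_0$, $a_1$, and $x_0$ all become $3-\delta$. ∎

**Lemma 3.3.** *A chain of length $k\le3$ has $\mathrm{ALG}\le3\,\mathrm{OPT}$.*

*Proof.* By (2) and (3), the last position contributes at most $a_{k-1}+3x_{k-1}+2D_{k-1}$. This settles $k=1$.

For $k=2$, use $2D_1\le(a_0+a_1)+2x_0$ to get

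$$\mathrm{ALG}\le 2a_1+x_0+3x_1+2D_1\le a_0+3(a_1+x_0+x_1).$$

For $k=3$, use $2D_2\le(a_0+a_2)+2(x_1+D_1)$ to get

$$
\begin{aligned}
\mathrm{ALG}&\le a_1+2a_2+x_0+x_1+3x_2+D_1+2D_2\\
&\le a_0+a_1+x_0+3(a_2+x_1+x_2)+3D_1.
\end{aligned}
$$

The bound $3D_1\le2(a_0+a_1)+2x_0$ finishes the proof. ∎

In a longer chain, only the first step and the last three need special treatment.

**Lemma 3.4.** *A chain of length $k\ge4$ has $\mathrm{ALG}\le\frac{37}{11}\mathrm{OPT}$.*

*Proof.* By (1), (2), and (4),

$$
\begin{aligned}
y_0&\le x_0,\\
y_i&\le x_i+a_i+a_{i+1}\qquad(1\le i\le k-4),\\
y_{k-3}&\le x_{k-3}+a_{k-3}+\tfrac1{11}a_{k-2}+\tfrac{10}{11}a_0,\\
y_{k-2}&\le x_{k-2}+a_{k-2}+a_0,\\
a_k+y_{k-1}&\le3x_{k-1}+3a_{k-1}+2a_0.
\end{aligned}
$$

Summing these and adding $a_1+\dots+a_{k-1}$ gives

$$\mathrm{ALG}\le\tfrac{43}{11}a_0+2a_1+3\sum_{i=2}^{k-3}a_i+\tfrac{23}{11}a_{k-2}+4a_{k-1}+\sum_{i=0}^{k-2}x_i+3x_{k-1}.$$

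To the right side add

$$\tfrac7{11}\big(2a_{k-2}+2x_{k-2}+a_0-a_{k-1}\big)+\tfrac{13}{11}\big(a_1+2x_0-a_0\big).$$

The first bracket is nonnegative by (1) and (2), and the second by (4). Now $a_0$, $x_0$, $a_{k-2}$, and $a_{k-1}$ have coefficient $37/11$. The coefficient of $a_1$ is $35/11$, and all others are at most 3. ∎

**Theorem 3.5.** *For $m\ge2$, the distortion of serial dictatorship on $(m,\ell)$-line-up elections is exactly*

$$\rho(m,\ell)=\begin{cases}3-\dfrac4{2m-1}&\text{if }m=\ell,\\[2mm]3&\text{if }m>\ell\text{ and }\ell\le3,\\[1mm]\dfrac{37}{11}&\text{if }m>\ell\ge4.\end{cases}$$

*The upper bound holds for every Pareto optimal matching.*

*Proof.* The upper bounds follow by summing Lemmas 3.2–3.4 over the chains.

In each example below, the positions are served in the order $p_0,p_1,\dots$, and $c_{i+1}$ is a nearest available candidate for $p_i$. We break ties so that $p_i$ takes it. The benchmark is $M^*(p_i)=c_i$.

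For $m=\ell$, take a star with $m-1$ edges of length 2. Put the voter and $c_1$ at the center and the other candidates at the leaves, and write $c_m=c_0$. Put $p_0$ midway between $c_0$ and $c_1$, and put $p_i$ at $c_i$ for $i\ge1$. The benchmark costs $2m-1$. The mechanism pays $2(m-1)+1+2+4(m-2)=6m-7$.

For $(m,\ell)=(2,1)$, put $c_0$ and the voter at 0 on a line, $p_0$ at 1, and $c_1$ at 2. The ratio is 3, as in [12].

For $(m,\ell)=(5,4)$, use the following points of the line.

| Coordinate | 0 | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| Occupants | $c_0$ | $p_0$ | $c_1,\ p_1,\ v$ | $c_2,\ p_2$ | $c_3,\ p_3$ | $c_4$ |

The mechanism pays $(0+2+6+14)+(1+2+4+8)=37$. The benchmark costs $(2+0+2+6)+1=11$.

The last two examples extend to the remaining sizes without changing either cost. Put each extra position, with its own candidate, at the voter. Serve these positions first and let each take its own candidate. Put any further candidates far away. ∎

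## 4 Filling Positions Online

An online mechanism need not be greedy. It can use earlier rankings to guess that a position's favorite remaining candidate is far from the voters. We show that this freedom does not improve the worst case. Each candidate of the line example is replaced by a block, so that passing over the favorite block can be punished.

**Theorem 4.1.** *Every deterministic online mechanism has distortion at least $37/11$ on $(16,4)$-line-up elections, even if it knows the number of positions in advance.*

*Proof.* Split the candidates into blocks $B_1,\dots,B_4$ of size four. Positions $1,\dots,4$ arrive in this order. Suppose each position $i<j$ has received some $c_i\in B_i$. Let $U_j$ be the set of unassigned members of $B_1\cup\dots\cup B_{j-1}$. Position $j$ then reports

$$c_{j-1}\succ\dots\succ c_1\succ B_j\succ U_j\succ B_{j+1}\succ\dots\succ B_4,\tag{5}$$

with an arbitrary order inside each set.

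*Case 1: some position receives a candidate outside its block.* Let $j$ be the first such position, and let all later positions rank $B_j$ first.

If $j=1$, put the voter, all positions, and $B_1$ at one point, and the other candidates at a second point. The optimum is zero and the mechanism's cost is positive, so the distortion is unbounded.

If $j\ge2$, use the shortest-path metric of a graph on five nodes:

- $o$ holds the voter, $B_j$, and all positions after $j$;
- $s$ holds positions $1,\dots,j-1$;
- $t$ holds position $j$;
- $g$ holds $c_1,\dots,c_{j-1}$;
- $w$ holds all other candidates.

The edges are $os$, $ot$, $sg$, $tg$, and $sw$, each of length 1. Every candidate is at distance 1 from $s$. The distances from $t$ to $g,o,w$ are $1,1,3$. Both $g$ and $w$ are at distance 2 from $o$. Hence all reported rankings are consistent.

Each position before $j$ costs $2+1=3$. Position $j$ receives a candidate at $w$ and costs $2+3=5$. Assigning all four positions to $B_j$ costs $j$ in total. The ratio is therefore at least

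$$\frac{3(j-1)+5}{j}=3+\frac2j\ge\frac72>\frac{37}{11}.$$

*Case 2: every position $j$ receives some $c_j\in B_j$.* Build a tree as follows. Position 1 is the root, and position $j\ge2$ is located at $c_{j-1}$. For each $j$, join the location of position $j$ to each member of $B_j$ by an edge of length $2^{j-1}$. The distance from position $j$ is then

- $2^{j-1}-2^i$ to $c_i$, for $i<j$;
- $2^{j-1}$ to every member of $B_j\cup U_j$;
- $2^i-2^{j-1}$ to every member of $B_i$, for $i>j$.

So the rankings (5) are consistent. Put the voter at $c_1$. The mechanism pays $(0+2+6+14)+(1+2+4+8)=37$. Giving position 1 another member of $B_1$, and giving $c_{j-1}$ to each position $j\ge2$, costs $3+0+2+6=11$. ∎

## 5 Filling Positions Truthfully

We now let the mechanism see all rankings at once, but require it to resist manipulation by the positions.

**Theorem 5.1.** *For all $m\ge2$ and $\ell\le m$, every deterministic group-strategyproof mechanism has distortion at least $\rho(m,\ell)$ on $(m,\ell)$-line-up elections.*

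*Proof.* We first recall a monotonicity property [14]. Suppose $p$ receives $c$ and changes its ranking without moving any new candidate above $c$. Then the whole matching is unchanged.

Indeed, let $c'$ be its new assignment. Strategyproofness at the old profile says that $c'$ is not above $c$ in the old ranking, so it is not above $c$ in the new one. Strategyproofness at the new profile says that $c$ is not above $c'$ in the new ranking. Thus $c'=c$. If another position $q$ changed its assignment, then $\{p,q\}$ could profitably deviate from whichever of the two profiles is worse for $q$.

Now take the tight example of Theorem 3.5, and let $b_1,\dots,b_\ell$ be the candidates in the order that serial dictatorship selects them. Consider a profile in which every position ranks $b_1\succ\dots\succ b_\ell$ above all other candidates. A mechanism with finite distortion must select exactly these $\ell$ candidates. Otherwise, place them at one point with the voter and all positions, and place the other candidates elsewhere.

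Give the position that receives $b_i$ the role of the $i$-th position served in the example. In that role's ranking, only candidates among $b_1,\dots,b_{i-1}$ lie above $b_i$. We can therefore switch the positions to their rankings in the example one at a time, without changing the matching. The resulting ratio is $\rho(m,\ell)$. ∎

For individual strategyproofness we use the following result of Charikar et al. [9, Theorem 7]. *In metric matching with $N$ agents and $N$ items, where the cost is the total distance between matched pairs, every deterministic strategyproof Pareto optimal ordinal mechanism has distortion at least $2^N-1$.*

**Theorem 5.2.** *Every deterministic mechanism that is strategyproof and Pareto optimal has distortion exactly $37/11$ on $(5,4)$-line-up elections.*

*Proof.* The upper bound is Theorem 3.5. For the lower bound, add a dummy position that always receives the leftover candidate. This gives a strategyproof Pareto optimal matching mechanism with $N=5$.

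Its outcome $M$ and any benchmark $M^*$ decompose into closed chains of length $k\le5$. The first two inequalities of (3) do not involve a voter. By induction, they give on each chain

$$y_i\le x_i+D_i\le\sum_{j\le i}2^{i-j}x_j,\qquad\text{so}\qquad\sum_i y_i\le\sum_j(2^{k-j}-1)x_j.\tag{6}$$

For each profile and benchmark, maximize $\sum_p d(p,M(p))$ over consistent distances with $\sum_p d(p,M^*(p))\le1$. These are finitely many linear programs, each of value at most 31 by (6). By the cited theorem, one of them attains 31.

Equality in (6) forces a single chain of length 5 with $x_0=1$ and all other $x_i=0$. It also forces $y_i=2^i$ for $0\le i\le4$ and $D_i=2^i$ for $1\le i\le4$. The dummy must be $p_4$. If it were $p_i$ with $i\le3$, then $p_{i+1}$ would strictly prefer the leftover candidate $c_{i+1}$ to its own, contradicting Pareto optimality.

Delete the dummy and put a voter at $c_1$. Then $a_0=2$. For $1\le i\le4$ we have $a_i\ge D_i-D_1=2^i-2$, and (2) gives the reverse inequality. As in the line example, the mechanism pays 37 and the benchmark costs 11. ∎

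## 6 Knowing All Position Preferences in Advance

Without the restrictions of Sections 4 and 5, a deterministic mechanism can beat $37/11$. We use *immediate acceptance*, also called the Boston mechanism [2].

In round $r=1,\dots,m$, every unassigned position applies to its $r$-th choice. Every unassigned candidate with an applicant is permanently assigned to one of them, using a fixed tie-breaking rule. Since $m\ge\ell$, every position is eventually assigned.

Let $R(p)$ be the round in which $p$ is assigned, which is also the rank of $M(p)$ in $\succ_p$. We need only one property.

> **(B)** If $r\le R(p)$, then the $r$-th choice of $p$ is held by a position $h$ with $R(h)\le r$.

In particular, $M$ is the outcome of serial dictatorship in order of increasing $R$, so Section 3 applies. The idea is that a costly chain forces some other position to be cheaper than that analysis allows.

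**Theorem 6.1.** *Immediate acceptance has distortion at most $10/3$.*

*Proof.* By Theorem 3.5 we may assume $m>\ell$. Let $t$ be the minimum of $a(c)$ over unassigned candidates. For each position $p$, let $\mu_p$ be the minimum of $a(c)$ over $M(p)$ and the candidates that $p$ ranks below it. Then

$$\mu_p\le\min\{t,a(M(p))\},\qquad d(p,M(p))\le d(v,p)+\mu_p,\qquad a(M(p))\le2d(v,p)+\mu_p.\tag{7}$$

If $t=0$, position $p$ costs at most $3d(v,p)$, while it costs at least $d(v,p)$ in $M^*$. So we may scale distances to make $t=1$.

Give each position a credit

$$\lambda_p=\begin{cases}(1-\mu_p)/6&\text{if }a(M(p))\ge2,\\0&\text{otherwise.}\end{cases}$$

Define the *excess* of a chain $Q$ by

$$X(Q)=\mathrm{ALG}-\tfrac{10}3\mathrm{OPT}+\sum_{p\in Q}\lambda_p.$$

It suffices to prove $\sum_QX(Q)\le\sum_p\lambda_p$.

*Step 1: the structure of chains with positive excess.* The credits in a chain total at most $\mathrm{ALG}/12$. So any chain with $\mathrm{ALG}\le3\,\mathrm{OPT}$ has nonpositive excess. By Lemmas 3.2 and 3.3, a chain with $X(Q)>0$ is open and has $k\ge4$. Write $q=p_{k-2}$ and $p=p_{k-1}$. We claim that:

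1. $X(Q)\le(1-a_1)/6$ and $\mu_q>a_1$.
2. Position $p$ ranks $c_{k-1}$ above $c_k$.
3. Every candidate $z$ that $p$ ranks above $c_{k-1}$ has $a(z)\ge2$.

Put $\hat y_i=y_i+\lambda_{p_i}$. By (7) and the definition of the credits,

$$\hat y_i\le x_i+a_i+\min\{1,a_{i+1}\}.$$

Apply this for $1\le i\le k-2$. Bound the minimum by $a_{i+1}$ when $i\le k-4$, and by 1 when $i=k-2$. Dropping nonpositive terms gives $X(Q)\le H+F+G$, where

$$
\begin{aligned}
H&=\hat y_0-\tfrac{10}3(a_0+x_0)-\tfrac43a_1,\\
F&=1+\min\{1,a_{k-2}\}-\tfrac43a_{k-2}-\tfrac73x_{k-2},\\
G&=a_k+\hat y_{k-1}-\tfrac73a_{k-1}-\tfrac{10}3x_{k-1}.
\end{aligned}
$$

We bound these terms in turn. The chain is open, so $a_0\ge1$. If $a_1<2$, then $\hat y_0\le x_0$, and $2x_0\ge a_0-a_1$ yields

$$H\le-\tfrac92-\tfrac16a_1.\tag{8}$$

If $a_1\ge2$, then $H\le\frac16-\frac{10}3-\frac43a_1$, which also implies (8).

Next, (7) gives $a_{k-1}\le2(a_{k-2}+x_{k-2})+\mu_q$. The two options in the minimum therefore give

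$$F\le1\qquad\text{and}\qquad F\le2-\tfrac23(a_{k-1}-\mu_q).\tag{9}$$

Finally, let $\gamma=d(v,p)-x_{k-1}$, so that $\gamma\le a_{k-1}$. By (7), $a_k+\hat y_{k-1}\le3d(v,p)+2$. Hence

$$G\le2+3\gamma-\tfrac73a_{k-1}\le2+\tfrac23\gamma.\tag{10}$$

Combining (8), the second bound in (9), and (10) gives

$$0<X(Q)\le\tfrac16(1-a_1)-\tfrac23(1-\mu_q).$$

Since $\mu_q\le1$, this proves claim 1.

Using the first bound in (9) instead, we find $G>7/2$. If $p$ ranked $c_k$ above $c_{k-1}$, then $y_{k-1}\le x_{k-1}$, and (2) would give $G\le1/6$. This proves claim 2. By (10), we also have $\gamma>9/4$. Every $z$ that $p$ ranks above $c_{k-1}$ satisfies $a(z)\ge d(v,p)-d(p,z)\ge\gamma$, which proves claim 3.

*Step 2: paying for the excess.* List the chains of positive excess as $Q_1,Q_2,\dots$, so that their values of $a_1$ are $b_1\le b_2\le\cdots$. Fix $j$, and let $q$ and $p$ be the last two positions of $Q_j$.

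Different chains have different candidates $c_1$, so at least $j$ candidates satisfy $a(c)\le b_j$. By claim 1, $q$ ranks all of them above $M(q)$. Thus $R(q)>j$.

By claim 2 and (B), the rank of $M(q)=c_{k-1}$ in $\succ_p$ is at least $R(q)$. So the first $j$ choices of $p$ all lie above $c_{k-1}$. By claim 3 and (B), they are held by $j$ distinct positions $h$, each with $a(M(h))\ge2$ and $R(h)\le j$.

Such a position ranks at most $j-1$ candidates above its own, so $\mu_h\le b_j$. Consequently,

$$\lambda_h\ge(1-b_j)/6\ge X(Q_j).$$

There are $j$ eligible positions for $Q_j$, so we can choose distinct eligible positions $h_1,h_2,\dots$ in order. Then $\sum_QX(Q)\le\sum_j\lambda_{h_j}\le\sum_p\lambda_p$. ∎

## 7 Filling Positions in Random Order

*Random serial dictatorship* serves the positions in a uniformly random order. Let $T_j$ be the set of candidates taken in the first $j$ steps, and let $T(p)$ be the set taken before the turn of $p$. We begin with the insertion argument of [5], in the form we need.

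**Lemma 7.1.** *If $g$ is a real function on subsets of $\mathcal C$ that is nondecreasing under inclusion, then for every position $p$,*

$$\mathbb E\,g(T(p))\le\frac1{\ell+1}\sum_{j=0}^{\ell}\mathbb E\,g(T_j).$$

*Proof.* Deleting a position from a sequence can only shrink the set of candidates taken. To see this inductively, suppose $T'\subseteq T$, and let $c$ be the next position's favorite outside $T'$. Either $c\in T$, or $c$ is also its favorite outside $T$. In both cases the inclusion is preserved.

Generate the order from independent uniform arrival times in $[0,1]$, and draw one more independent uniform time $s$. Run serial dictatorship on the positions other than $p$ that arrive before $s$. The set taken has the same distribution as $T(p)$. It is contained in $T_J$, where $J$ counts all positions arriving before $s$. Finally, $J$ is uniform on $\{0,\dots,\ell\}$ and independent of the order of the positions. ∎

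For $A\subseteq\mathcal C$, define the random variable

$$\Phi(A)=\sum_{p\in\mathcal P}\Big(\mathbf 1\big[A\cup\{M^*(p)\}\subseteq T(p)\big]-\mathbf 1\big[M^*(p)\notin A\cup T(p)\big]-\mathbf 1\big[M(p)\in A,\ M^*(p)\notin A\big]\Big).$$

We will take $A$ to be a ball around the voter, but the next lemma involves no distances.

**Lemma 7.2.** *For every fixed $A\subseteq\mathcal C$, we have $\mathbb E\,\Phi(A)\le0$.*

*Proof.* Call $p$ an *insider* if $M^*(p)\in A$, and an *outsider* otherwise. Let there be $I\le|A|$ insiders and $K=\ell-I$ outsiders. An insider contributes $\mathbf 1[A\subseteq T(p)]$ to $\Phi(A)$. An outsider contributes $g_p(T(p))-\mathbf 1[M(p)\in A]$, where

$$g_p(T)=\mathbf 1\big[A\cup\{M^*(p)\}\subseteq T\big]-\mathbf 1\big[M^*(p)\notin T\big]$$

is nondecreasing.

An insider who contributes 1 is assigned outside $A$, and this happens only if all of $A$ is assigned. In that case, $I\le|A|$ implies that the insiders assigned outside $A$ are no more numerous than the outsiders assigned inside $A$. Therefore

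$$\Phi(A)\le\sum_{p\text{ outsider}}g_p(T(p)).$$

By Lemma 7.1, it suffices to show that, for every order,

$$S:=\sum_{j=0}^{\ell}\ \sum_{p\text{ outsider}}g_p(T_j)\le0.$$

If $A\not\subseteq T_\ell$, no term is positive. Otherwise, let $\tau$ be the first index with $A\subseteq T_\tau$, and put $w=\tau-I$. Then $0\le w\le K$.

Let $Z_j$ count the outsiders with $M^*(p)\in T_j$. The inner sum equals $Z_j-K$ for $j<\tau$, and $2Z_j-K$ for $j\ge\tau$. For $j\ge\tau$ we have $Z_j\le j-|A|\le j-I$. For $j<\tau$ we have $Z_j\le Z_\tau\le w$, and $Z_0=0$. Thus $\sum_{j<\tau}Z_j\le(\tau-1)w$. This also holds when $\tau=0$, since then $w=0$. It follows that

$$
\begin{aligned}
S&\le(I+w-1)w+2\sum_{i=w}^{K}i-(I+K+1)K\\
&=(I+w-1)w+(K+w)(K-w+1)-(I+K+1)K\\
&=I(w-K)\le0.\qquad∎
\end{aligned}
$$

**Theorem 7.3.** *Random serial dictatorship has distortion at most 3 for all $m$ and $\ell$. Every randomized mechanism has distortion at least $3-2/m$ on $(m,1)$-line-up elections. Hence the optimal randomized distortion, in the worst case over election sizes, is exactly 3.*

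*Proof.* Fix an order and a position $p$. Write $c=M(p)$, $c^*=M^*(p)$, $y=d(p,c)$, and $x=d(p,c^*)$. Let $\nu$ be the minimum of $a$ over candidates outside $T(p)$, and put

$$e_p=a(c)+y-3\big(a(c^*)+x\big).$$

Writing $z^+=\max\{z,0\}$, we claim that

$$\tfrac12e_p\le\nu\,\mathbf 1[c^*\in T(p)]-a(c^*)\,\mathbf 1[c^*\notin T(p)]-\big(a(c^*)-a(c)\big)^+.\tag{11}$$

Suppose first that $c^*\notin T(p)$. Then $y\le x$, so $|a(c)-a(c^*)|\le2x$. Hence

$$e_p\le a(c)-3a(c^*)-|a(c)-a(c^*)|=-2a(c^*)-2\big(a(c^*)-a(c)\big)^+.$$

Now suppose that $c^*\in T(p)$. Comparing $c$ with the available candidate nearest to $v$ gives $y\le x+a(c^*)+\nu$. Thus

$$e_p\le a(c)+\nu-2a(c^*)-2x.$$

If $a(c)\ge a(c^*)$, use $a(c)\le a(c^*)+x+y\le2a(c^*)+2x+\nu$ to get $e_p\le2\nu$. If $a(c)<a(c^*)$, use $\nu\le a(c)$ to get $e_p\le-2(a(c^*)-a(c))$. This proves (11).

For $\theta\ge0$, let $A_\theta=\{z\in\mathcal C:a(z)\le\theta\}$. Then

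$$\nu=\int_0^\infty\mathbf 1[A_\theta\subseteq T(p)]\,d\theta,\qquad a(c^*)=\int_0^\infty\mathbf 1[c^*\notin A_\theta]\,d\theta,$$

$$\big(a(c^*)-a(c)\big)^+=\int_0^\infty\mathbf 1[c\in A_\theta,\ c^*\notin A_\theta]\,d\theta.$$

Summing (11) over positions and applying Lemma 7.2 gives

$$\mathbb E\operatorname{cost}_v(M)-3\operatorname{cost}_v(M^*)\le2\int_0^\infty\mathbb E\,\Phi(A_\theta)\,d\theta\le0.$$

For the lower bound, put the single position at the center of a star with $m$ unit edges, and put a candidate at each leaf. Fix any ranking. Some candidate is selected with probability at most $1/m$, and we put the voter there. That candidate costs 1 and every other candidate costs 3. The expected cost is therefore at least $3-2/m$. ∎

## 8 Conclusion and Future Work

With position preferences alone, the bound of 5 for serial dictatorship improves to exactly $37/11$. No deterministic online or group-strategyproof mechanism improves it further, while a random order achieves the optimal worst-case value 3.

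We have not determined the optimum for unrestricted deterministic mechanisms. It lies in $[3,10/3]$, and we do not claim that our analysis of immediate acceptance is tight. Two other questions remain. Can a deterministic strategyproof mechanism beat $37/11$ by giving up both Pareto optimality and group-strategyproofness? Can a randomized online mechanism achieve 3 when the arrival order is adversarial?
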